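# Multi-source Domain Adaptation on a Manifold of Distributions: Minimax Rates and an Efficient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unsupervised adaptation from $J$ labelled *source* domains, with $N$ samples each, to a *target* domain with $N_T$ unlabelled samples. Features have dimension $d\ge3$. The domains lie on an unknown $m$-dimensional manifold in Wasserstein space, along which the feature marginal determines the joint distribution in a Lipschitz way. We prove that, for all sample sizes and up to constant factors, the minimax excess *target* risk over Lipschitz classifiers is

$$
J^{-\frac1m}+(JN)^{-\frac1{d+m}}+\frac1{\sqrt{N\log J}}+\frac1N+\frac1{\sqrt{N_T}} .
$$

The curse of dimensionality therefore affects only the total number of labels. With enough *sources*, order $1/\epsilon$ labels per *source* are necessary and sufficient for accuracy $\epsilon$. We also give a polynomial-time algorithm that attains the rate up to logarithms without knowing $m$. It selects *sources* by learning embeddings that maximize their diversity.

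## 1 Introduction

Multi-source domain adaptation (MSDA) uses several labelled datasets to classify an unlabelled one with a different distribution. A common strategy is to make the domains indistinguishable in some representation. Turrisi et al. (2022) argued that their differences are a resource. Their method, MSDA-WJDOT, uses Optimal Transport to reweight the *sources*. They suggested that it can follow large variations when the domains lie on a manifold of distributions that the *sources* sample well.

Existing theory does not establish this. The generalization bound for MSDA-WJDOT contains a joint error term that the learner cannot control. There is also a statistical obstacle, since an empirical distribution on $N$ points may be at Wasserstein distance $N^{-1/d}$ from the truth. For the rule that picks the empirically nearest *source*, the triangle inequality gives an error of order

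$$J^{-1/m}+N^{-1/d}+N_T^{-1/d}.$$

This guarantee asks for $\epsilon^{-d}$ samples in every domain. The question is whether many small, diverse *sources* can do the work of a few very large ones, and how small they may be.

**Contributions.** We answer this question up to constant factors.

- Theorem 1 gives the minimax rate in all three sample sizes. The manifold is unknown, need not be smooth, and need not lie in a finite-dimensional linear space. The distributions need not have densities. The optimal error can be much smaller than $N^{-1/2}$, the accuracy with which one *source* reveals a single one of its own expectations.
- Theorem 2 attains this rate in polynomial time, up to a factor $\log^{5/2}J$, with no knowledge of the manifold or its dimension.
- Proposition 1 shows that a new criterion is needed: MSDA-WJDOT can be inconsistent in this setting, even with exact distributions.

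**Notations.** The feature space is $\mathcal X=[0,1]^d$, $d\ge3$, with the sup norm. It may be the range of a fixed embedding. On $\mathcal Z=\mathcal X\times\{0,1\}$ we use the metric $\max(\|x-x'\|_\infty,|y-y'|)$, which has diameter one. For $p\in\mathcal P(\mathcal Z)$, we write $\mu_p$ for its feature marginal and $p\phi=\int\phi\,dp$.

The hypothesis class $\mathcal H$ consists of the 1-Lipschitz functions $f:\mathcal X\to[0,1]$. The risk and excess risk are

$$\varepsilon_p(f)=\mathbb E_p|y-f(x)|,\qquad \mathcal E_p(f)=\varepsilon_p(f)-\min_{\mathcal H}\varepsilon_p .$$

Hats on distributions denote empirical or estimated ones. For a set $S$ of *sources*, $\operatorname{avg}_{j\in S}$ is the uniform average, $p_S=\operatorname{avg}_{j\in S}p_j$, and likewise for $\hat p_S$ and $\mu_S$. The positive constants $c,C$ may change from line to line. They depend only on $d$ and on the parameters $m,A$ of Definition 1.

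## 2 Optimal Transport and MSDA

We recall the two ingredients on which the paper builds.

**Optimal Transport.** Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions with values in $[0,1]$. By Kantorovich–Rubinstein duality, the 1-Wasserstein distance on $\mathcal Z$ or $\mathcal X$ is

$$W(p,q)=\max_{\phi\in\mathrm{Lip}}(p-q)\phi .$$

For each pair we fix a maximizer $\phi_{p,q}$, called a potential. Closed $W$-balls are written $B(q,r)$. Every 1-Lipschitz map $\Phi$ into $\ell_2$ satisfies $\|(p-q)\Phi\|\le W(p,q)$.

For $f\in\mathcal H$, the function $(x,y)\mapsto|y-f(x)|$ belongs to $\mathrm{Lip}$. Hence

$$\hat f\in\operatorname*{argmin}_{\mathcal H}\varepsilon_{\hat p}\quad\Longrightarrow\quad\mathcal E_{p_T}(\hat f)\le2W(\hat p,p_T).\tag{1}$$

It is therefore enough to estimate the joint *target* distribution $p_T$.

**Weighted Joint Distribution Optimal Transport.** Following Courty et al. (2017), let $p_T^f$ be the law of $(x,f(x))$ when $x$ has the *target* marginal $\mu_T$. MSDA-WJDOT solves the empirical version of

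$$\min_{\boldsymbol\alpha,\,f}\ W_D\Big(p_T^f,\sum_{j=1}^J\alpha_jp_j\Big).\tag{2}$$

Here $\boldsymbol\alpha$ ranges over the simplex, and $W_D$ is the transport cost for $D=\beta\|x-x'\|^2+|y-y'|$ with $\beta>0$.

## 3 Multi-source DA on a Manifold of Distributions

We first define the model and give its minimax rate. We then present the algorithm and compare with earlier work.

### 3.1 Generalization Bounds

**Definition 1** *(Manifold of domains).* Let $m\ge1$ be an integer and $A\ge1$. A probability measure $Q$ on $\mathcal P(\mathcal Z)$, with support $\mathcal M$, belongs to $\mathcal Q(m,A)$ if, for all $p,q\in\mathcal M$ and $0<r\le1$,

$$A^{-1}r^m\le Q(B(p,r))\le Ar^m,\qquad W(p,q)\le A\,W(\mu_p,\mu_q).\tag{3}$$

The first condition says that $Q$ samples an $m$-dimensional set evenly. The second says that domains with similar features have similar joint distributions. Some condition of this kind is needed for unlabelled data to be informative. The labelling rule may still vary greatly across $\mathcal M$.

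The *sources* $p_1,\dots,p_J$ are drawn independently from $Q$, and each provides $N$ independent labelled samples. The *target* is a point $p_T\in\mathcal M$, which provides $N_T$ independent samples from $\mu_T$. The learner sees only the samples, grouped by domain.

Problem (2) can fail in this model, because distant *sources* may average to the correct marginal while carrying the wrong labels.

**Proposition 1.** *There are $Q\in\mathcal Q(1,4)$ and $p_T\in\mathcal M$ with the following property. With probability at least $1-2(3/4)^J$, for every $\beta>0$, every minimizer of (2) over the simplex and $\mathcal H$ has excess risk $1/2$.*

Comparing the *sources* with the *target* one at a time prevents this cancellation, but can incur noise $N^{-1/d}$. The next lemma gives a middle course: the errors are squared individually, but all *sources* share one test function.

**Lemma 1.** *Fix distributions $p_1,\dots,p_J$, with $J\ge2$, and draw $N$ samples from each. With probability at least $1-1/J$, for every nonempty $S$, every $s\in(0,1]$ and every 1-Lipschitz $\Phi:\mathcal Z\to\ell_2$ with $\sup\|\Phi\|\le s$,*

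$$\Big(\operatorname*{avg}_{j\in S}\|(\hat p_j-p_j)\Phi\|^2\Big)^{1/2}\le C\Big(s\sqrt{\frac{\log J}{N}}+(|S|N)^{-1/d}\Big).$$

*Here $C$ depends only on $d$.*

On a low-dimensional set, sharing the test function loses little, because boundedly many potentials detect all the domains at a given scale (Lemma 2). These two facts are the starting point for our main result. Put

$$\rho=J^{-\frac1m}+(JN)^{-\frac1{d+m}}+\frac1{\sqrt{N\log J}}+\frac1N .$$

**Theorem 1.** *There is $A_0=A_0(d,m)$ such that, for all $A\ge A_0$, $J\ge2$ and $N,N_T\ge1$,*

$$c\big(\rho+N_T^{-1/2}\big)\ \le\ \inf_{\hat f}\ \sup_{Q\in\mathcal Q(m,A)}\ \sup_{p_T\in\mathcal M}\ \mathbb E\,\mathcal E_{p_T}(\hat f)\ \le\ C\big(\rho+N_T^{-1/2}\big),$$

*where the infimum is over estimators with values in $\mathcal H$. The same rate is minimax for $\mathbb E\,W(\hat p,p_T)$. The upper bounds hold for every $A\ge1$, and the lower bounds also hold when $p_T$ is drawn from $Q$.*

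Up to constants, accuracy $\epsilon$ is thus attainable if and only if all five conditions below hold.

| Resource | Requirement |
|---|---|
| Number of *sources* | $J\gtrsim\epsilon^{-m}$ |
| Total number of labels | $JN\gtrsim\epsilon^{-(d+m)}$ |
| Labels per *source* | $N\gtrsim\epsilon^{-1}$ |
| Trade-off between size and number | $N\log J\gtrsim\epsilon^{-2}$ |
| Unlabelled *target* samples | $N_T\gtrsim\epsilon^{-2}$ |

The proof shows that the first two remain necessary even if the learner is told the manifold coordinates of every domain.

The main difficulty is to resolve $\mathcal M$ below the noise level $N^{-1/2}$. This requires deconvolution, which amplifies noise, and a direct union bound over all Lipschitz functions would lose the term $(JN)^{-1/(d+m)}$. We first learn the fine spatial detail of the domains, which has little noise by Lemma 1 with small $s$. This leaves only $\exp((\log J)^C)$ candidates. We then test each candidate with a band-limited bump function on $\mathcal P(\mathcal Z)$.

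### 3.2 Selecting Sources by Maximizing Diversity

**Optimization Problem.** The estimator in Theorem 1 uses exhaustive search. For an efficient method, define the diversity of a set $S$ under a 1-Lipschitz embedding $\Phi:\mathcal X\to\ell_2$ by

$$\hat v(S,\Phi)^2=\operatorname*{avg}_{i,j\in S}\|(\hat\mu_i-\hat\mu_j)\Phi\|^2 .$$

A domain-invariant embedding would make this quantity small. We maximize it. A semidefinite program (Appendix B) finds a 1-Lipschitz $\Phi$ with

$$\sup_{\Phi'}\hat v(S,\Phi')\le d\,\hat v(S,\Phi)+3(JN)^{-1/d}.\tag{4}$$

We discard the *sources* that $\Phi$ separates from the *target*, and repeat.

**Optimization Algorithm.** Set

$$L=\lceil\log^3J\rceil,\quad n=\Big\lfloor\frac{\min(N,N_T)}{2L}\Big\rfloor,\quad\tau=6\sqrt{\frac{\log J}{n}},\quad e(S)=C_d\big(\tau+(|S|N)^{-1/d}\big).$$

The constant $C_d$ depends only on $d$ and is specified in Appendix B. Form $\hat p_j$ and $\hat\mu_j$ from the first $\lceil N/2\rceil$ samples of *source* $j$. From the remaining samples, and from the *target*, form $L$ disjoint batches of size $n$, with empirical marginals $\hat\mu_j^t$ and $\hat\mu_T^t$. If $n=0$, return any classifier.

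> **Algorithm 1**
>
> Initialise $S=\{1,\dots,J\}$. For $t=1,\dots,L$:
>
> 1. Compute $\Phi_t$ satisfying (4), and set $\hat v_t=\hat v(S,\Phi_t)$.
> 2. Set $S'=\{j\in S:\|(\hat\mu_j^t-\hat\mu_T^t)\Phi_t\|\le\hat v_t/8\}$.
> 3. If $\hat v_t\le e(S)$ or $S'=\emptyset$, leave the loop. Otherwise set $S\leftarrow S'$.
>
> Return $\hat p=\hat p_S$ and $\hat f\in\operatorname{argmin}_{\mathcal H}\varepsilon_{\hat p}$.

As in MSDA-WJDOT, the output is a convex reweighting of the *sources*.

**Theorem 2.** *For fixed $d$, Algorithm 1 runs in polynomial time. For all $m,A$, all $Q\in\mathcal Q(m,A)$ and all $p_T\in\mathcal M$, with probability at least $1-3/J$,*

$$\mathcal E_{p_T}(\hat f)\le C\Big[(JN)^{-\frac1{d+m}}+\log^2J\,\Big(J^{-\frac1m}+N^{-\frac12}+N_T^{-\frac12}\Big)\Big].$$

### 3.3 Related work

**MSDA bounds.** The Optimal Transport guarantees of Redko et al. (2017), Courty et al. (2017), Turrisi et al. (2022) and Montesuma et al. (2023) contain a joint error term that depends on *target* labels. They apply without our manifold assumption, but do not give a vanishing excess risk under it. Mansour et al. (2009) assume that the *target* is a mixture of the *sources*, which generally fails on a curved manifold.

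**Learning from distributions.** Using the marginal to identify the task goes back at least to Blanchard et al. (2011). Kernel analyses such as Szabó et al. (2016) assume regularity with respect to a known mean embedding. Our model is closest to that of Póczos et al. (2013), who regress a scalar on smooth densities of finite doubling dimension in $L_1$. In our notation, their bound for Lipschitz functionals decays in the group size as $N^{-1/((d+2)(m+2))}$, and they leave lower bounds open. Their metric and observations differ from ours.

**Many small groups.** For estimating the distribution of the biases of $J$ coins, the rates $1/N$ and $(N\log J)^{-1/2}$ are known (Li et al., 2015; Tian et al., 2017; Vinayak et al., 2019). Li et al. also treat finite-dimensional linear families on a finite alphabet. Theorem 1 shows that the rates for coins persist on an unknown nonlinear family of arbitrary distributions. The feature dimension contributes only a separate additive term.

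**Techniques.** Subset stability and filtering come from robust statistics (Diakonikolas et al., 2016; Steinhardt et al., 2018), and Chen et al. (2020) use semidefinite filters for batches. Variance maximization under distance constraints is due to Weinberger and Saul (2006). Localizing before estimating polynomials follows Han et al. (2018). We also use dyadic chaining, the Poisson estimator of an exponential (see Beskos et al., 2006), and the tournament of Birgé (2006).

## 4 Examples

The model covers both kinds of shift simulated by Turrisi et al. (2022).

**Domain shift.** Rotate a labelled distribution through a uniform angle $\theta$ in a fixed plane, keeping its support inside $\mathcal X$. The map $\theta\mapsto p_\theta$ is Lipschitz. If the rotations move the feature mean, then $W(\mu_\theta,\mu_{\theta'})$ is at least a constant times the angular distance. Hence (3) holds with $m=1$. The learner need not know that the shift is a rotation.

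**Target shift.** Take class-conditional distributions $\nu_0\ne\nu_1$ and a uniform class proportion $\theta\in[0,1]$. Then $W(p_\theta,p_{\theta'})=|\theta-\theta'|$ and $W(\mu_\theta,\mu_{\theta'})=|\theta-\theta'|\,W(\nu_0,\nu_1)$. Again (3) holds with $m=1$.

The upper bounds apply to both examples. The lower bounds concern the whole class, and particular families may be easier.

## 5 Conclusion

We determined how the number of *sources* trades against their size when the domains lie on an unknown manifold. Diversity removes the feature dimension from the exponent of the sample size needed in each domain, and this gain is available in polynomial time. The constants still depend on $d$, $m$ and $A$. It remains open whether an efficient algorithm can avoid the logarithmic factors, and what further smoothness of the manifold would provide.

# Supplementary Material

Appendix A proves Proposition 1, Lemma 1 and Theorem 1. Appendix B describes the semidefinite program and proves Theorem 2.

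## A Proofs

### A.1 Proof of Proposition 1

Choose $a,b\in\mathcal X$ at distance one, and let $\theta$ be uniform on $[0,1]$. Under $p_\theta$, the features have law $(1-\theta)\delta_a+\theta\delta_b$. The label is independent of them, with

$$\Pr(y=1)=\tfrac34\max\big(0,\,1-4|\theta-\tfrac12|\big).$$

Then $|\theta-\theta'|=W(\mu_\theta,\mu_{\theta'})\le W(p_\theta,p_{\theta'})\le4|\theta-\theta'|$, so the law of $p_\theta$ is in $\mathcal Q(1,4)$. Take $p_T=p_{1/2}$.

With the stated probability, one *source* has $\theta\le1/4$ and another has $\theta\ge3/4$. A mixture of these two equals $p_T^f$ for $f\equiv0$, so the minimum in (2) is zero.

Every minimizer therefore satisfies $p_T^f=\sum_j\alpha_jp_j$. The left side has deterministic labels, while the right side has $\Pr(y=0\mid x)\ge1/4$. Thus $f(a)=f(b)=0$. Such an $f$ has risk $3/4$, and the optimal risk is $1/4$. ∎

### A.2 Proof of Lemma 1

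We use the positive semidefinite Grothendieck inequality (Nesterov, 1998). If $G\succeq0$ and the vectors $v_a$ have norm at most one, then

$$\sum_{a,b}G_{ab}\langle v_a,v_b\rangle\le\frac\pi2\max_{\sigma_a=\pm1}\sum_{a,b}G_{ab}\sigma_a\sigma_b .$$

Write $\xi_j=\hat p_j-p_j$ and $M=|S|$. At level $\ell\ge0$, partition $\mathcal Z$ into $2^{d\ell+1}$ dyadic cells of diameter $2^{-\ell}$. Let $\sigma$ be a $\pm1$-valued function that is constant on these cells. By Hoeffding's lemma, $\xi_j\sigma$ is sub-Gaussian with variance proxy $1/N$, so $\mathbb E\exp(N(\xi_j\sigma)^2/4)\le\sqrt2$. Hence

$$\Pr\Big(\sum_{j\in S}(\xi_j\sigma)^2>4u/N\Big)\le2^{M/2}e^{-u}.$$

Take $u=C(2^{d\ell}+M\log J)$. A union bound over $\sigma$, the at most $J^M$ sets of size $M$, and all $\ell,M$ has total probability at most $1/J$.

Outside this event, apply the Grothendieck inequality to $G_{ab}=\sum_{j\in S}\xi_j(a)\xi_j(b)$, indexed by cells. Every $\Psi$ that is constant on level-$\ell$ cells then satisfies

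$$\Big(\operatorname*{avg}_{j\in S}\|\xi_j\Psi\|^2\Big)^{1/2}\le C\sup\|\Psi\|\Big(\sqrt{\frac{\log J}N}+\frac{2^{d\ell/2}}{\sqrt{MN}}\Big).\tag{5}$$

Let $\ell_0,\ell_1$ be the first levels with $2^{-\ell_0}\le s$ and $2^{-\ell_1}\le(MN)^{-1/d}$. If $\ell_1<\ell_0$, the bound $\|\xi_j\Phi\|\le2s$ suffices. Otherwise, let $\Phi_\ell$ take on each level-$\ell$ cell the value of $\Phi$ at its centre, and write

$$\Phi=\Phi_{\ell_0}+\sum_{\ell_0<\ell\le\ell_1}(\Phi_\ell-\Phi_{\ell-1})+(\Phi-\Phi_{\ell_1}).$$

The term of level $\ell$ is bounded by $2^{1-\ell}$, and the remainder by $2^{-\ell_1}$. Sum (5) over the levels. The first series is dominated by $\ell_0$. Since $d\ge3$, the second is dominated by $\ell_1$. ∎

### A.3 Geometry of the manifold

A ball that meets $\mathcal M$ lies in a ball of twice the radius centred on $\mathcal M$. Thus $Q(B(q,r))\le A(2r)^m$ for all $q\in\mathcal P(\mathcal Z)$ and $r>0$. Comparing the masses of disjoint balls gives, for $0<\delta\le r$,

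$$\text{every $\delta$-separated subset of }\mathcal M\cap B(q,r)\text{ has at most }C(r/\delta)^m\text{ points}.\tag{6}$$

In particular, this set has a $\delta$-net of that size.

**Lemma 2.** *Let $q\in\mathcal P(\mathcal Z)$.*

*(a) There is a constant $C_0$ with the following property. If every point of $\mathcal M$ is within $r/8$ of a point of $\mathcal D$, there are $q_1,\dots,q_{C_0}\in\mathcal D$ such that*

$$\max_l\,(p-q)\phi_{q_l,q}\ge r/2\qquad\text{for all }p\in\mathcal M\text{ with }r<W(p,q)\le2r .$$

*(b) Let $p_j\in\mathcal M$ for $j\in S$, and suppose $\operatorname{avg}_{j\in S}((p_j-q)\phi)^2\le v^2$ for all $\phi\in\mathrm{Lip}$. Then*

$$\operatorname*{avg}_{j\in S}W(p_j,q)\le Cv,\qquad\operatorname*{avg}_{j\in S}W(p_j,q)^2\le Cv^2\log(2+1/v).$$

*Both statements also hold for feature marginals.*

*Proof.* (a) By (6), the shell $\{p\in\mathcal M:r<W(p,q)\le2r\}$ has an $r/8$-net of bounded size. Move each net point by at most $r/8$ into $\mathcal D$. Each $p$ in the shell is then within $r/4$ of some $q_l$, and

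$$(p-q)\phi_{q_l,q}\ge W(q_l,q)-r/4\ge W(p,q)-r/2 .$$

(b) Apply (a) with $\mathcal D=\mathcal M$. By Chebyshev's inequality, the shell contains a fraction at most $4C_0v^2/r^2$ of $S$. Summing over dyadic shells, the fraction with $W(p_j,q)>r$ is at most $\min(1,Cv^2/r^2)$. Integrate against $dr$ and $2r\,dr$ on $[0,1]$.

By (3), the map $p\mapsto\mu_p$ is bi-Lipschitz on $\mathcal M$. So (6), and hence the proof, applies to marginals. ∎

### A.4 Learning the manifold

We use the convention that the distance to the empty set is one.

**Lemma 3.** *There is a constant $K\ge1$ such that the following holds whenever $K\rho\le h\le1$. From $2J$ sources with $2N$ samples each, one can construct a finite set $\widehat{\mathcal M}$ such that, for an event $\Omega$ of probability at least $1-3/J$:*

*(a) on $\Omega$, every point of $\widehat{\mathcal M}$ is within $Ch$ of $\mathcal M$;*

*(b) for every $p_0\in\mathcal M$, we have $\mathbb E[\mathbf 1_\Omega\operatorname{dist}(p_0,\widehat{\mathcal M})]\le Ch$.*

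*Proof.* We choose $K$ last, and no other constant depends on it. The assumption gives

$$Jh^m\ge K,\qquad JNh^{d+m}\ge1,\qquad Nh^2\log J\ge K^2,\qquad Nh\ge K.\tag{7}$$

In particular, $J\ge K$ is large and $1/h\le J$. Put

$$R=h+\sqrt{\log J/N},\qquad s=h/R .$$

By (7), $1/s\le1+\log J$. Steps 1 and 2 use the first $J$ *sources*, with $N$ samples each.

**Step 1: candidates.** Let $M=\lceil c_0Jh^m\rceil$. Call $p\in\mathcal M$ *covered* if $B(p,h)$ contains at least $M$ *sources*.

For $p_0\in\mathcal M$ and $h\le r\le1$, the Chernoff bound shows that $B(p_0,r)$ contains at least $Jr^m/(2A)$ *sources*, except with probability $e^{-Jr^m/(8A)}$. By (6) and the pigeonhole principle, for a small constant $c_0\le 1$,

$$\Pr\big(B(p_0,r)\text{ contains no covered point}\big)\le e^{-Jr^m/(8A)}.\tag{8}$$

Let $W_s(p,q)\le W(p,q)$ be the supremum of $(p-q)\phi$ over 1-Lipschitz $\phi$ with $|\phi|\le s$. Fix a finite $h$-net of the compact space $\mathcal P(\mathcal Z)$. Let $\mathcal A$ consist of the net points $q$ for which some set $S$ of size $M$ satisfies

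$$\sup_{\phi\in\mathrm{Lip}}\operatorname*{avg}_{j\in S}((\hat p_j-q)\phi)^2\le(C_1R)^2,\qquad W_s(\hat p_S,q)\le C_1h .$$

Work on the event of Lemma 1. We have $(MN)^{-1/d}\le Ch$ and $s\sqrt{\log J/N}\le h$. So, for a suitable $C_1$, every covered point is within $h$ of $\mathcal A$: take for $S$ any $M$ *sources* in its $h$-ball. Conversely, by Lemmas 1 and 2(b), each $q\in\mathcal A$ and its set $S$ satisfy

$$\operatorname*{avg}_{j\in S}W(p_j,q)\le CR,\qquad W_s(p_S,q)\le Ch.\tag{9}$$

If $\log J\le Nh^2$, then $R\le2h$, and we take $\widehat{\mathcal M}=\mathcal A$. Claim (a) follows from (9), and (b) follows by integrating (8).

Assume from now on that $Nh^2<\log J$. By (7), $h^{m+1}\ge h^{d+m-2}\ge1/(J\log J)$, and hence

$$Jh^m\ge J^{1/(m+1)}/\log J.\tag{10}$$

Fix an $h$-net $\mathcal N$ of $\mathcal M$ with at most $CJ$ points. Apply (8) with $r=h$ at each of them. By (10), except with further probability $1/J$, every point of $\mathcal M$ is within $3h$ of $\mathcal A$.

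**Step 2: the candidates have small entropy.** We show that $\mathcal A$ is covered by $\exp((\log J)^C)$ sets of diameter at most $C_2h$.

For $q_0\in\mathcal N$, take a $2^kh$-net of $\mathcal M\cap B(q_0,2^kR)$ for $k=0,1,\dots$, stopping once $2^kR\ge1$. By (6), their union $\mathcal N(q_0)$ has at most $n_0=Cs^{-m}\log J$ points. Each $p\in\mathcal M$ is within $h+2sW(p,q_0)$ of $\mathcal N(q_0)$.

Given $q\in\mathcal A$, use (9) to choose $q_0\in\mathcal N$ with $\operatorname{avg}_{j\in S}W(p_j,q_0)\le CR$. Replacing each $p_j$ by its nearest point in $\mathcal N(q_0)$ moves $p_S$ by at most $Ch$. The resulting mixture has weights that are multiples of $1/M$. By (9), $\mathcal A$ is therefore covered by $CJ(J+1)^{n_0}$ balls of $W_s$-radius $Ch$.

To pass from $W_s$ to $W$, take a grid of mesh $1/\lceil1/s\rceil$ on both copies of $\mathcal X$. Let $\chi_a$ be its $n_1\le Cs^{-d}$ multilinear hat functions. For $\phi\in\mathrm{Lip}$, the interpolant $\sum_a\phi(a)\chi_a$ is $d$-Lipschitz and is uniformly within $s$ of $\phi$. Thus

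$$W(q,q')\le(d+1)W_s(q,q')+\sum_a|(q-q')\chi_a| .$$

Subdivide each $W_s$-ball by rounding every $q\chi_a$ down to a multiple of $h/n_1$. This gives at most $(2n_1/h)^{n_1}$ pieces per ball, each of $W$-diameter at most $C_2h$. Since $1/s\le1+\log J$, the covering claim follows.

Let $\mathcal D$ be a maximal subset of $\mathcal A$ with mutual distances greater than $C_2h$, and put $\delta=(C_2+3)h$. The set $\mathcal D$ is computed from the data. On the events above,

$$\log|\mathcal D|\le(\log J)^C,\qquad\operatorname{dist}(p,\mathcal D)\le\delta\quad\text{for all }p\in\mathcal M.\tag{11}$$

We now condition on the first $J$ *sources* and their samples, and assume (11).

**Step 3: bump functions.** Let $r_k=2^{k+3}\delta$, for those $k\ge0$ with $r_k<1$. A *system* at $q\in\mathcal D$ is an array $(\phi_{kl})$, with $l\le C_0$, of potentials of the form $\phi_{q',q}$ with $q'\in\mathcal D$. There are at most $\exp((\log J)^C)$ pairs of a point and a system.

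Call a system *proper* if, for every $k$ and every $p\in\mathcal M$ with $r_k<W(p,q)\le2r_k$, some $l$ satisfies $(p-q)\phi_{kl}\ge r_k/2$. By Lemma 2(a), each $q$ has a proper system. The learner does not need to identify it.

Let $\kappa(t)=(\sin t/t)^{2m+2}$, the characteristic function of a sum of $2m+2$ independent uniform variables on $[-1,1]$. It satisfies $0\le\kappa\le1$ and $\kappa(t)\ge1-mt^2$. For any system, define

$$b(p)=\prod_{k,l}\kappa\Big(\frac{(p-q)\phi_{kl}}{w_k}\Big),\qquad w_k=4\sqrt{mC_0}\;2^{k/2}\delta .$$

Since $\sum_{k,l}m(2\delta/w_k)^2\le1/2$,

$$b\ge1/2\quad\text{on }B(q,2\delta).\tag{12}$$

For a proper system, $b\le(2w_k/r_k)^{2m+2}\le C2^{-k(m+1)}$ on the $k$-th shell. That shell has $Q$-mass at most $C2^{km}h^m$. Therefore, for a proper system and any integer $k_0\ge0$,

$$\operatorname{dist}(q,\mathcal M)>2^{k_0+3}\delta\quad\Longrightarrow\quad\int b\,dQ\le C2^{-k_0}h^m.\tag{13}$$

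The bump is also band-limited. Let $\omega_{kl}$ be independent variables with characteristic function $\kappa$, and put $\psi=\sum_{k,l}\omega_{kl}\phi_{kl}/w_k$. Since $\sum_k1/w_k\le C/h$,

$$b(p)=\mathbb E_\omega e^{i(p-q)\psi},\qquad\|\psi\|_\infty\le C/h .$$

**Step 4: estimating a bump.** Consider a fresh *source* $p$ with samples $z_1,\dots,z_{2N}$. Let $\zeta$ be an independent Poisson variable with mean $\lambda=N/8$, and define

$$U=\operatorname{Re}\,\mathbb E_{\omega,\zeta}\Big[\mathbf 1_{\zeta\le N}\;e^{-iq\psi}\prod_{t=1}^{\zeta}\Big(1+\frac{i\psi(z_t)}\lambda\Big)\Big].$$

By (7), $\|\psi\|_\infty\le\lambda$ for large $K$, and

$$|U|\le\exp\big(C/(Nh^2)\big)\le\Gamma:=J^{C/K^2}.$$

We have $\mathbb E_\zeta(1+ip\psi/\lambda)^\zeta=e^{ip\psi}$, so the only bias comes from the truncation:

$$\big|\mathbb E[U\mid p]-b(p)\big|\le\mathbb E\big[2^{\zeta/2}\mathbf 1_{\zeta>N}\big]\le2^{-N/2}e^{N/8}\le e^{-K/(5h)}\le\frac{h^m}{64A}.\tag{14}$$

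The last inequality holds for all $h\le1$ once $K$ is large.

To control the variance, let $\hat p'$ be the empirical distribution of the other $N$ samples, and set

$$I=\mathbf 1\big\{|(\hat p'-q)\phi_{kl}|\le2\delta+R\text{ for all }k,l\big\}.$$

Write $a(p)=\mathbb E[I\mid p]$ and $\bar a=\int a\,dQ$. By Hoeffding's inequality, all the $O(\log J)$ empirical means are accurate to $R$, except with probability $CJ^{-2}\log J\le1/J$.

It follows that $a\ge1/2$ on $B(q,2\delta)$ for every system. For a proper system, it also follows that $a(p)\le1/J$ whenever $p\in\mathcal M$ and $W(p,q)>16(\delta+R)$. Hence

$$\bar a\le CR^m\quad\text{for a proper system}.\tag{15}$$

**Step 5: pruning.** Put $\eta=(\log J)^{-m-1}$. Let $V$ be the average of $I(U+\eta)$ over the $J$ fresh *sources*. Its summands are independent, are bounded by $2\Gamma$, and have second moment at most $4\Gamma^2\bar a$.

Apply Bernstein's inequality and a union bound over all points and systems. With probability at least $1-1/J$, for some $H=(\log J)^C$,

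$$|V-\mathbb EV|\le C\Gamma\Big(\sqrt{\frac{\bar aH}J}+\frac HJ\Big)\le\eta\bar a+\frac{C\Gamma^2H}{\eta J}\le\eta\bar a+\frac{h^m}{64A}.$$

The last step uses (10), with $K$ large enough that $\Gamma^2\le J^{1/(2m+2)}$ and the remaining power of $J$ dominates the logarithms.

Given $p$, the variables $I$ and $U$ are independent. With (14), this yields

$$\int ab\,dQ-\frac{h^m}{32A}\ \le\ V\ \le\ \int b\,dQ+2\eta\bar a+\frac{h^m}{32A}.\tag{16}$$

Let $\widehat{\mathcal M}$ be the set of $q\in\mathcal D$ for which $V\ge h^m/(8A)$ for every system at $q$.

If $\operatorname{dist}(q,\mathcal M)\le\delta$, then $Q(B(q,2\delta))\ge h^m/A$. Since $a,b\ge1/2$ on that ball, $\int ab\,dQ\ge h^m/(4A)$, and $q$ is kept. By (11), this proves (b).

If $\operatorname{dist}(q,\mathcal M)>2^{k_0+3}\delta$, choose a proper system. By (13), (15), (16) and $R/h\le1+\log J$,

$$V\le h^m\Big(C2^{-k_0}+\frac C{\log J}+\frac1{32A}\Big).$$

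For large constants $k_0$ and $K$, this is less than $h^m/(8A)$, and $q$ is removed. This proves (a), with $\Omega$ the intersection of the three events used. ∎

### A.5 Proof of Theorem 1: upper bound

The bound is trivial if $J<4$ or $N<2$. Otherwise, halving $J$ and $N$ changes $\rho$ by a constant factor, so we may assume the sample sizes of Lemma 3. Take $h=K(\rho+N_T^{-1/2})$. We may assume $h\le1$.

Condition on the *sources* and their samples, on $\Omega$. If $\widehat{\mathcal M}$ is empty, output any distribution; its error is at most $1=\operatorname{dist}(p_T,\widehat{\mathcal M})$. Otherwise, by (3) and Lemma 3(a),

$$W(q,q')\le AW(\mu_q,\mu_{q'})+Ch\qquad(q,q'\in\widehat{\mathcal M}).$$

Take a maximal $C_3h$-separated subset $\mathcal C$ of $\widehat{\mathcal M}$, with $C_3$ large. Its distinct points satisfy $W(\mu_q,\mu_{q'})\ge W(q,q')/(2A)$. Projecting onto $\mathcal M$ and using (6), a ball of radius $r\ge h$ contains at most $C(r/h)^m$ points of $\mathcal C$.

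For each unordered pair in $\mathcal C$, fix a potential $\phi$ between their marginals. Say that $q'$ *beats* $q$ if

$$|(\hat\mu_T-\mu_{q'})\phi|\le|(\hat\mu_T-\mu_q)\phi| .$$

Let $\Delta(q)$ be the largest distance from $q$ to a point that beats it, or zero if there is none. Output a minimizer $\hat p$ of $\Delta$.

Let $q^*\in\mathcal C$ be nearest to $p_T$, at distance $u$. If $\hat p\ne q^*$, one of them beats the other. In all cases, therefore, $W(\hat p,q^*)\le\Delta(q^*)$.

Suppose that a point at distance $t\ge8Au$ from $q^*$ beats $q^*$. Then $|(\hat\mu_T-\mu_{q^*})\phi|\ge t/(4A)$, so $|(\hat\mu_T-\mu_T)\phi|\ge t/(8A)$. By Hoeffding's inequality, this has probability at most $2e^{-ct^2/h^2}$. Summing over dyadic shells,

$$\mathbb E\,\Delta(q^*)\le8Au+Ch\sum_{k\ge0}2^{k(m+1)}e^{-c4^k}\le8Au+Ch .$$

Finally, $u\le\operatorname{dist}(p_T,\widehat{\mathcal M})+C_3h$. Lemma 3(b) gives $\mathbb E\,W(\hat p,p_T)\le Ch+3/J\le Ch$, and (1) bounds the excess risk. ∎

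### A.6 Proof of Theorem 1: lower bound

By (1), it suffices to treat the excess risk with $p_T\sim Q$. We bound it below by a constant times each term of the rate.

**A common construction.** Let $\theta$ be uniform on $(\mathbb R/2\pi\mathbb Z)^m$. Fix $4m$ distinct points in the face $\{x_1=1\}$, indexed by $l\le m$ and $t\in\{0,1,2,3\}$. Let $\nu_\theta$ give them fair random labels and masses

$$\frac1{4m}\Big(1+\frac12\cos(\theta_l+t\pi/2)\Big).$$

Put $p_\theta=(\nu_\theta+\gamma_\theta)/2$. In each construction below, $\gamma_\theta$ has a fixed feature marginal on $[0,1/2]^d$ and satisfies $W(\gamma_\theta,\gamma_{\theta'})\le C|\theta-\theta'|$. Then

$$c|\theta-\theta'|\le W(\mu_\theta,\mu_{\theta'})\le W(p_\theta,p_{\theta'})\le C|\theta-\theta'|,$$

with constants depending only on $d,m$. So the law of $p_\theta$ belongs to $\mathcal Q(m,A_0)$ for a suitable $A_0$. All classifiers have the same risk on $\nu_\theta$, so $\mathcal E_{p_\theta}=\mathcal E_{\gamma_\theta}/2$.

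**The terms $J^{-1/m}$ and $(JN)^{-1/(d+m)}$.** Let

$$k=\big\lceil\min\{(2J)^{1/m},(2JN)^{1/(d+m)}\}\big\rceil,\qquad\ell=1/(4k).$$

Divide the torus into $k^m$ cubes $T_u$ of side $2\pi/k$, so that $g(\theta)=\prod_l|\sin(k\theta_l/2)|$ vanishes on their boundaries. For $v\in\{0,\dots,k-1\}^d$, put $x_v^-=2\ell v$ and $x_v^+=x_v^-+\ell e_1$.

Draw independent uniform signs $\sigma_{uv}$. Let $\gamma_\theta$ have uniform features on the points $x_v^\pm$, with

$$\Pr(y=1\mid x_v^\pm)=\tfrac12\big(1\pm\sigma_{uv}g(\theta)\big)\qquad(\theta\in T_u).$$

These probabilities are $Ck$-Lipschitz in $\theta$. One can transport $\gamma_\theta$ to $\gamma_{\theta'}$ by moving mass within pairs, over distance $\ell$, without changing labels. So the required Lipschitz bound holds.

Every assignment of values in $\{0,\ell\}$ to the points $x_v^\pm$ extends to a member of $\mathcal H$. Thus, for $f\in\mathcal H$ and $\theta\in T_u$,

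$$\mathcal E_{p_\theta}(f)=\frac{g(\theta)}{4k^d}\sum_v\Big[\ell-\sigma_{uv}\big(f(x_v^+)-f(x_v^-)\big)\Big],$$

and every bracket is nonnegative.

Reveal the parameters of all domains to the learner, and let $T_u$ contain that of the *target*. The probability that some *source* in $T_u$ has a sample in pair $v$ is at most $Jk^{-m}\min(1,Nk^{-d})\le1/2$. When none does, $\sigma_{uv}$ is still uniform given the observations, so its bracket has conditional mean $\ell$. The average excess risk is therefore at least $\ell\,\mathbb Eg/8\ge c/k$.

**The term $N_T^{-1/2}$.** For an integer $k\ge1$, put $G(\theta)=\sin(k\theta_1)/(4k)$. Let $\gamma_\theta^\pm$ have all its features at the origin, with $\Pr(y=1)=1/2\pm G(\theta)$. Call the resulting domains $p_\theta^\pm$ and their laws $Q^\pm$. For every $f\in\mathcal H$,

$$\mathcal E_{p_\theta^+}(f)+\mathcal E_{p_\theta^-}(f)=|G(\theta)|.\tag{17}$$

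Under $Q^+$, pair the *target* parameters $\theta$ and $\theta'=\theta+(\pi/k)e_1$. Since $\gamma_{\theta'}^+=\gamma_\theta^-$, their excess risks also sum to $|G(\theta)|$.

Their feature marginals have $\chi^2$-divergence at most $C/k^2$. For $k=\lceil C\sqrt{N_T}\rceil$, the two laws of the data are thus within $1/2$ in total variation. The two expected excess risks then sum to at least $|G(\theta)|/2$. Averaging over $\theta$ gives the lower bound $c/k$.

**The terms $(N\log J)^{-1/2}$ and $1/N$.** We show that the *sources* cannot distinguish $Q^+$ from $Q^-$. Fix $\theta_2,\dots,\theta_m$, and let $P^\pm$ be the average of $(p_\theta^\pm)^{\otimes N}$ over $\theta_1$.

In the finite probability vector $p_\theta^+$, replace $\theta_1$ by $z$ in $\nu_\theta$, and replace $k\theta_1$ by $\omega$ in $\gamma_\theta^+$. Its $N$-th tensor power is a vector-valued trigonometric polynomial

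$$F(z,\omega)=\sum_{|a|,|b|\le N}F_{a,b}\,e^{i(az+b\omega)} .$$

Averaging $F(\theta_1,k\theta_1)$ and $F(\theta_1,k\theta_1+\pi)$ gives

$$P^+-P^-=2\sum_{b\text{ odd}}F_{-kb,b}.\tag{18}$$

If $k>N$, this is zero.

For general $k$, take $\omega$ real and $|\operatorname{Im}z|=t\le1$. The entries of the one-sample vector sum to one. Four of them are complex, with real parts bounded below by a positive constant and imaginary parts $O(t)$. The others are nonnegative. Using

$$|w|\le\operatorname{Re}w+\frac{(\operatorname{Im}w)^2}{2\operatorname{Re}w},$$

the vector has $\ell_1$-norm at most $1+C_4t^2$, for a constant $C_4\ge1$.

Shift the contour in the Fourier integral over $z$ by $t=|a|/(2C_4N)$, in the direction in which $e^{-iaz}$ decays. This gives

$$\|F_{a,b}\|_1\le e^{C_4Nt^2-|a|t}=e^{-a^2/(4C_4N)} .$$

By (18), $\|P^+-P^-\|_1\le1/J$ whenever $k\ge C\sqrt{N\log J}$. The bound survives averaging over $\theta_2,\dots,\theta_m$.

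Choose $k=\min\{N+1,\lceil C\sqrt{N\log J}\rceil\}$. The laws of all the *source* data under $Q^+$ and $Q^-$ are then within $1/2$ in total variation. The *target* parameter and features have the same law under both. By (17), under one of the two models the expected excess risk is at least $\mathbb E|G|/4\ge c/k$. ∎

## B The algorithm

### B.1 Computing the embedding

Take a grid on $\mathcal X$ with mesh $g=1/\lceil(JN)^{1/d}\rceil$. It has at most $3^dJN$ nodes. Assign vectors to the nodes, with zero at the origin and with neighbouring vectors at distance at most $g/d$. Their multilinear interpolant $\Phi$ is 1-Lipschitz.

Both the squared constraints and $\hat v(S,\Phi)^2$ are linear in the Gram matrix of these vectors. Maximizing $\hat v(S,\Phi)$ is thus a bounded, strictly feasible semidefinite program of polynomial size.

For any 1-Lipschitz $\Phi'$ with $\Phi'(0)=0$, its interpolant is uniformly within $g$ of it and becomes feasible after division by $d$. Solving the program to additive accuracy $g/d$ in $\hat v$ therefore gives (4).

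The final classifier is found by a linear program for its values at the sample points, followed by Lipschitz extension.

### B.2 Proof of Theorem 2

We may assume that $n\ge1$ and that $J$ exceeds a large constant, since otherwise the bound is trivial. Write $S_t$ for the set at the start of round $t$. Define $v(S,\Phi)$ like $\hat v(S,\Phi)$ but with the true marginals, and let $v(S)=\sup_\Phi v(S,\Phi)$. Put

$$h_0=(\log J/J)^{1/m},\qquad h_1=\tau+(JN)^{-1/(d+m)} .$$

**Sampling errors.** Choose $C_d\ge16$ so that the bound of Lemma 1, for $s=1$ and $\lceil N/2\rceil$ samples, is at most $e(S)/8$. With probability at least $1-1/J$, for all $S,\Phi,t$,

$$|\hat v(S,\Phi)-v(S,\Phi)|\le\frac{e(S)}4,\qquad W(\hat p_S,p_S)\le e(S),\qquad v(S_t)\le d\,\hat v_t+e(S_t).\tag{19}$$

The last inequality uses (4).

Given the domains, $\Phi_t$ is independent of batch $t$, and its range has diameter at most one. The error of a batch mean of $\Phi_t$ has expected norm at most $n^{-1/2}$. By McDiarmid's inequality, this norm exceeds $\tau/2$ with probability at most $J^{-4}$. Hence, with probability at least $1-1/J$, for all $j,t$,

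$$\|(\hat\mu_j^t-\hat\mu_T^t)\Phi_t-(\mu_j-\mu_T)\Phi_t\|\le\tau.\tag{20}$$

**Counting sources.** Apply Chernoff bounds over the $J$ centres $\mu_j$ and dyadic radii. With probability at least $1-1/(2J)$, every ball of radius $r$ about a *source* marginal contains at most $CJ(r+h_0)^m$ *source* marginals.

Lemma 2(b) gives the first inequality below. It places half of $S$ within $Cv(S)$ of one *source*, which gives the second:

$$\operatorname*{avg}_{j\in S}W(\mu_j,\mu_S)\le Cv(S),\qquad|S|\le CJ\,(v(S)+h_0)^m.\tag{21}$$

If $\hat v_t>e(S_t)$, then $\hat v_t>16\tau$. By (19) and (21), also $\hat v_t^{-d}\le|S_t|N\le CJN(\hat v_t+h_0)^m$. So there is a constant $c_1>0$ with

$$\hat v_t>e(S_t)\quad\Longrightarrow\quad\hat v_t+h_0\ge c_1h_1.\tag{22}$$

Set $h=\max(c_1h_1/32,\,C_5h_0)$, with $C_5\ge1$ large. We may assume $h\le1$. Let $G=\{j:W(\mu_j,\mu_T)\le h\}$. Another Chernoff bound gives $|G|\ge Jh^m/(2A)$ with probability at least $1-1/(2J)$. We work on all these events.

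**Progress.** Call round $t$ *active* if $\hat v_t>e(S_t)$ and $\hat v_t\ge16h$. In an active round, $h+\tau\le\hat v_t/8$, so (20) shows that no member of $G$ is removed. Thus the loop continues, with $G\subseteq S_t$, as long as the rounds are active.

Consider the potential

$$\Psi(S)=\sum_{i,j\in S}W(\mu_i,\mu_j)^2 .$$

In an active round, $v(S_t,\Phi_t)\ge3\hat v_t/4$ by (19). By (20), any two survivors satisfy $\|(\mu_i-\mu_j)\Phi_t\|\le\hat v_t/2$. Since $\Phi_t$ is 1-Lipschitz, the removed pairs account for a decrease

$$\Psi(S_t)-\Psi(S_{t+1})\ge\Big(\frac9{16}-\frac14\Big)|S_t|^2\hat v_t^2 .$$

On the other hand, Lemma 2(b), (19) and $\hat v_t\ge16h\ge16/J$ give

$$J^{-2}\le\Psi(S_t)\le4|S_t|\sum_{j\in S_t}W(\mu_j,\mu_{S_t})^2\le C|S_t|^2\hat v_t^2\log J .$$

Each active round therefore multiplies $\Psi$ by at most $1-c/\log J$. Initially $\Psi\le J^2$. So the first inactive round $t^*$ satisfies $t^*\le C\log^2J\le L$.

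**The first inactive round.** Put $S^*=S_{t^*}\supseteq G$. Then

$$e(S^*)\le C\big(\tau+(JNh^m)^{-1/d}\big)\le Ch .$$

Since the round is inactive, $\hat v_{t^*}\le Ch$, and (19) gives $v(S^*)\le Ch$. By (21), $|S^*|\le CJh^m\le C|G|$.

Restricting the average in (21) to $G$ now shows that some member of $G$ has its marginal within $Ch$ of $\mu_{S^*}$. Hence $W(\mu_T,\mu_{S^*})\le Ch$. Using (21) again, and then (3),

$$\operatorname*{avg}_{j\in S^*}W(p_j,p_T)\le Ch.\tag{23}$$

**The output.** By (19) and convexity, the returned set $S$ satisfies

$$W(\hat p_S,p_T)\le e(S)+\operatorname*{avg}_{j\in S}W(p_j,p_T).$$

If $h=c_1h_1/32$, then (22) shows that every round with $\hat v_t>e(S_t)$ is active. So the algorithm stops at $t^*$, and the error is at most $Ch_1$.

If $h=C_5h_0$, then $|S^*|\le C\log J$. Since $S$ is a nonempty subset of $S^*$, each of the two terms is at most $|S^*|$ times its value on $S^*$. By (23), the error is at most $Ch_0\log J$.

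In both cases,

$$W(\hat p,p_T)\le C(h_1+h_0\log J).$$

Finally, $\tau\le C\log^2J/\sqrt{\min(N,N_T)}$ and $h_0\log J\le J^{-1/m}\log^2J$. The theorem follows from (1). ∎
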